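# A sharp threshold on the number of trials for empirical Bayes multiple testing with binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two empirical Bayes procedures for testing whether each of $n$ binomial parameters equals $1/2$, with $m$ trials per parameter. Uniform control of their false discovery rate (FDR) was known for polynomially sparse signals when $m\gg(\log n)^2$. For the $q$-value procedure we give a sufficient condition on $m$, and show that it is necessary in the range where the strongest signals stand out from the noise. Under polynomial sparsity the condition is $(m-\log_2 n)/\log\log n\to\infty$. Without any sparsity it is $m\gg\log n$, and the worst-case FDR at cutoff $t$ then converges to $1-e^{-t/(1-t)}$. For the adjusted $\ell$-value procedure we find the exact rate and constant. With fewer than $\log_2 n$ trials both procedures can fail, and we compute their limiting worst-case FDR.

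**MSC:** 62G10, 62G20. **Keywords:** binomial distribution, empirical Bayes, false discovery rate, phase transition, spike-and-slab posterior.

## 1. Introduction

In crowdsourcing and genomics, a very large number of items is often screened using few binary observations on each. After summing these observations, the model is
$$X_j\overset{ind}{\sim}\mathrm{Bin}(m,\theta_j),\qquad j=1,\dots,n.$$
One tests $H_{0j}:\theta_j=1/2$ against $H_{1j}:\theta_j\ne1/2$ for all $j$ at once. The parameter belongs to
$$l_0[s_n]=\{\theta\in[0,1]^n:\#\{j:\theta_j\neq1/2\}\le s_n\},$$
where $1\le s_n\le n$ is an integer.

The frequentist theory of empirical Bayes multiple testing has mostly been developed for continuous noise. Building on Johnstone and Silverman (2004), Castillo and Roquain (2020) proved uniform FDR bounds for spike-and-slab procedures in the Gaussian sequence model. Abraham, Castillo and Roquain (2022) removed polynomial sparsity for strong signals, and the same authors (2024) found the sharp testing boundary. Banerjee, Castillo and Villers (2026) treat the horseshoe prior. For binary data, Mukherjee, Pillai and Lin (2015) showed that global detection behaves differently for $m\ll\log n$ and $m\gg\log n$.

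The closest work is Ning (2023), which introduced the $q$-value and adjusted $\ell$-value ($\mathsf{adj}\ell$-value) procedures for the binomial model. Let $\mathcal F_n^{q}(t)$ and $\mathcal F_n^{\mathsf{adj}\ell}(t)$ be the suprema of their FDRs over $l_0[s_n]$ at cutoff $t$. Theorem 1 of that paper states that if $s_n\le n^v$ with $v<1$, $m\gg(\log n)^2$ and $t\le4/5$, then for large $n$
$$\mathcal F_n^{\mathsf{adj}\ell}(t)\le \frac{K_1t\log\log n}{\sqrt{\log n}},\qquad \mathcal F_n^q(t)\le K_2\,t\log(1/t),\tag{1}$$
with unspecified constants depending on $v$. Its Remark 2 raises the question of whether fewer trials suffice. To our knowledge, (1) is the best uniform result for these procedures.

### 1.1 The spike-and-slab posterior

Under the prior, the $\theta_j$ are independent with law $(1-w)\delta_{1/2}+w\,\mathrm{Unif}(0,1)$. Let $b(x)=\binom mx2^{-m}$ and $g=1/(m+1)$. Each count has marginal mass function $(1-w)b+wg$, and the posterior probability of the null is
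$$\ell(x;w)=\frac{(1-w)b(x)}{(1-w)b(x)+wg}.$$

### 1.2 The empirical Bayes approach

The weight is estimated by marginal maximum likelihood:
$$\hat w=\operatorname*{arg\,max}_{w\in[1/n,1]}\ \sum_{j=1}^n\log\{(1-w)b(X_j)+wg\}.\tag{2}$$
The criterion is concave, and we take its largest maximizer.

### 1.3 Our contribution

We keep the procedures unchanged and prove the following.

- The $q$-value procedure has asymptotic worst-case FDR at most $1-e^{-t/(1-t)}$ under one explicit condition on $(n,m,s_n)$. Under polynomial sparsity, $(1+o(1))\log_2n$ trials can suffice. When $m\gg\log n$, no sparsity is needed and the bound is attained (Theorem 1).
- The $\mathsf{adj}\ell$-value bound in (1) holds without the factor $\log\log n$ once $m\ge(1+\delta)\log_2n$. It extends to all $s_n=o(n)$, and we obtain its exact constant when $m\gg\log n$ (Theorem 2).
- The condition in Theorem 1 is necessary (Theorem 3). Below $\log_2n$ trials we find the limiting worst-case FDR of both procedures (Theorem 4).

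We borrow three ideas from Castillo and Roquain (2020) and Ning (2023): comparing a signal's contribution to the score with its rejection probability, treating small signals separately, and applying Jensen's inequality to the false discovery proportion. Those papers then locate $\hat w$ between deterministic values. We instead condition on the signal coordinates and use a dichotomy that holds at all thresholds simultaneously (Lemma S3). No Gaussian approximation of the alternatives is needed.

### 1.4 Outline of this paper

Section 2 describes the procedures. Section 3 gives the positive results, Section 4 their converses, and Section 5 a discussion. Proofs are in the supplement following the references.

### 1.5 Notation

Limits are taken as $n\to\infty$, with $m=m_n\ge2$. The cutoff $t\in(0,1)$ is fixed, and $\tau=t/(1-t)$. The false discovery proportion (FDP) is the number of false rejections divided by the number of rejections, with $0/0=0$. The FDR is its expectation.

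Put $Y_j=\min(X_j,m-X_j)$. A *level* is an integer $0\le k\le m/2$. For a level $k$, let
$$B(k)=\sum_{x\le k}b(x),\qquad p_k=2B(k),\qquad \gamma_k=\frac{2(k+1)}{m+1},\qquad \mu_k=np_k,$$
and set $p_{-1}=\mu_{-1}=0$. The null probability of $\{Y_j\le k\}$ is $\min(p_k,1)$, which equals $p_k$ unless $k=m/2$.

## 2. The $\mathsf{adj}\ell$-value and $q$-value procedures

With $k=\min(x,m-x)$, the $q$-value (Storey, 2003) and the $\mathsf{adj}\ell$-value (Ning, 2023) are
$$q(x;w)=\frac{(1-w)p_k}{(1-w)p_k+w\gamma_k},\qquad \mathsf{adj}\ell(x;w)=\frac{(1-w)b(k)}{(1-w)b(k)+w\sqrt{2/(\pi m)}}.$$
The procedures reject $H_{0j}$ when $q(X_j;\hat w)\le t$ and when $\mathsf{adj}\ell(X_j;\hat w)\le t$, respectively.

Both are thresholding rules. To see this, let $\hat\rho=\hat w/(1-\hat w)\in[1/(n-1),\infty]$ and
$$\rho_k=\frac{p_k}{\tau\gamma_k},\qquad \tilde\rho_k=\frac{b(k)}{\tau}\sqrt{\frac{\pi m}{2}}.$$
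Both sequences increase over the levels, because $b(k)$ and its running average do. The $q$-value procedure rejects exactly when $Y_j\le\hat k$, where $\hat k$ is the last level with $\rho_k\le\hat\rho$, or $-1$ if there is none. The $\mathsf{adj}\ell$-value procedure has the same form with $\tilde\rho_k$ in place of $\rho_k$.

Let $k^\circ$ be the $q$-value threshold when $\hat w=1/n$, and put $\mu^\circ=\mu_{k^\circ}$. Then $\hat k\ge k^\circ$ always. For large $n$ we have $k^\circ<m/2$, and so
$$\mu^\circ\le\tau n/(n-1).\tag{3}$$

## 3. Uniform FDR control for the $q$-value and $\mathsf{adj}\ell$-value procedures

Let $k_n$ be the first level with $\mu_k\ge1$. Our condition is
$$\Lambda_n:=\frac{k_n}{m}\log H_n\longrightarrow\infty,\qquad\text{where } H_n=\frac{nm}{s_n\log n}.\tag{C}$$
It takes a simple form in the main cases.

**Lemma 1.**

(a) *If $m\gg\log n$, then (C) holds for every $s_n$. For $s_n=n$ it holds only in this case.*

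(b) *If $m\ge(1+\delta)\log_2n$ for some $\delta>0$ and $s_n=o(n)$, then (C) holds.*

(c) *If $s_n\le n^v$ for some $v<1$, then (C) is equivalent to $(m-\log_2n)/\log\log n\to\infty$.*

**Theorem 1.** *Under (C), for every $t\in(0,1)$,*
$$\limsup_{n\to\infty}\mathcal F_n^q(t)\le1-e^{-t/(1-t)}.$$
*Moreover:*

(i) *if $m\gg\log n$, then $\mathcal F_n^q(t)\to1-e^{-t/(1-t)}$ for every $s_n$, including $s_n=n$;*

(ii) *if (C) holds and $s_n\ge\log n$, then $\mathcal F_n^q(t)=\max\{t,1-e^{-\mu^\circ}\}+o(1)$.*

**Remark 1.** For $t=0.05$, $0.1$ and $0.2$, the bound equals $0.0513$, $0.1052$ and $0.2212$. The excess over $t$ is attained at the global null and comes from the constraint $\hat w\ge1/n$. Choosing $t$ so that $t/(1-t)=-\log(1-\alpha)$ gives uniform asymptotic control at level $\alpha$.

**Theorem 2.** *Let $s_n=o(n)$ and $m\ge(1+\delta)\log_2n$ for some $\delta>0$. There is a constant $K$, depending only on $\delta$, such that for every $t\in(0,1)$ and all large $n$,*
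$$\mathcal F_n^{\mathsf{adj}\ell}(t)\le\frac{K\tau}{\sqrt{\log(n/s_n)}}.$$
*If $m\gg\log n$, then*
$$\mathcal F_n^{\mathsf{adj}\ell}(t)\sim\frac{\tau}{\sqrt{\pi\log(n/s_n)}}.$$

Both proofs use the same dichotomy. At each relevant threshold, either true discoveries far outnumber the expected false ones, or the unrejected signals contribute almost nothing to the score. In the first case the FDP is small. In the second, $\hat w$ can be large only if there are correspondingly many true discoveries.

## 4. Failure of uniform FDR control for small $m$

When (C) fails, unrejected signals can inflate $\hat w$ without producing many true discoveries. Lowering the cutoff does not repair this.

**Theorem 3.** *Let $m\to\infty$ and $m\ge(1+\delta)\log_2(n/s_n)$ for some $\delta>0$. If (C) fails, there is $c>0$ such that*
$$\limsup_{n\to\infty}\mathcal F_n^q(t)\ge c\qquad\text{for every }t\in(0,1).$$

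The lower bound on $m$ says that $s_n$ exceeds $2n2^{-m}$ by a factor exponential in $m$. Here $2n2^{-m}$ is the expected number of counts equal to $0$ or $m$ under the global null. The bound is automatic if $s_n=n$, or if $m\ge\log_2n$ and $s_n$ is at least a positive power of $n$. Theorems 1 and 3 together give a characterization.

**Corollary 1.** *Let $m\to\infty$ and $m\ge(1+\delta)\log_2(n/s_n)$. Then $\lim_{t\downarrow0}\limsup_n\mathcal F_n^q(t)=0$ if and only if (C) holds.*

Below $\log_2n$ trials, the size of the failure can be computed.

**Theorem 4.** *Suppose that $m\to\infty$, $\log_2n-m\to\infty$ and $(s_n/n)^{1/m}\to\sigma\in(1/2,1]$. For every $t\in(0,1)$,*
$$\mathcal F_n^q(t)\to t+(1-t)\max\Big\{2\sigma-1,\ \frac{t^2}{1+t^2}\Big\},\qquad \mathcal F_n^{\mathsf{adj}\ell}(t)\to1.$$

**Remark 2.** Take $s_n=\lfloor n^v\rfloor$ with $0<v<1$, and $m\sim c\log_2n$ with $c>1-v$. Then $\sigma=2^{-(1-v)/c}$. The worst-case FDR of the $\mathsf{adj}\ell$-value procedure tends to $1$ for $c<1$ and to $0$ for $c>1$. For $v=c=0.9$, the limit for the $q$-value procedure exceeds $0.85$ at every cutoff.

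## 5. Discussion

Under polynomial sparsity, the critical number of trials for both procedures is $\log_2n$. The failure below it is specific to these procedures: that of Benjamini and Hochberg (1995), applied to exact binomial $p$-values, controls the FDR for every $m$.

Our results are asymptotic, with $t$ fixed. We have not determined the exact worst-case FDR of the $q$-value procedure throughout the window $m=\log_2n+O(\log\log n)$, nor the width of the corresponding window for the $\mathsf{adj}\ell$-value procedure.

---

# Supplement

Section S1 fixes notation and Section S2 bounds the score. Sections S3 and S4 prove the main results. The elementary facts in Sections S5 and S6 do not depend on Sections S2–S4.

## S1. Quantities used in the proofs

Fix $\theta$. Let $\mathcal S=\{j:\theta_j\ne1/2\}$ be the set of signals, $s=|\mathcal S|$ and $n_0=n-s$. The procedures depend only on the $Y_j$, so we may assume that all $\theta_j\le1/2$. A subscript $\vartheta$ on $P$, $E$ or $\mathrm{Var}$ refers to a single $X\sim\mathrm{Bin}(m,\vartheta)$, with $Y=\min(X,m-X)$. Constants $C$ may depend on $t$ and $\delta$.

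Put $L(x)=g/b(x)$. For $\rho>0$ define
$$\psi_\rho=\frac{\rho L}{1+\rho L},\qquad \xi_\rho=\frac{\rho(L-1)}{1+\rho L}=(1+\rho)\psi_\rho-\rho,$$
$$Z(\rho)=\sum_{j=1}^n\xi_\rho(X_j),\qquad N(\rho)=\sum_{j\notin\mathcal S}\xi_\rho(X_j),\qquad \Psi(\rho)=\sum_{j\in\mathcal S}\psi_\rho(X_j).$$
Since $\psi_\rho-\rho\le\xi_\rho\le\psi_\rho$,
$$N(\rho)+\Psi(\rho)-\rho s\le Z(\rho)\le N(\rho)+\Psi(\rho).\tag{S1}$$
If $\rho=w/(1-w)$, then $Z(\rho)$ is $w$ times the derivative of the criterion in (2). By concavity,
$$Z(\rho)\ge0\ \Rightarrow\ \hat\rho\ge\rho,\qquad\quad Z(\rho)<0\ \Rightarrow\ \hat\rho<\rho\ \text{ or }\ \hat\rho=\tfrac1{n-1}.\tag{S2}$$

For a level $k$, let
$$V_k=\sum_{j\notin\mathcal S}1\{Y_j\le k\},\qquad T_k=\sum_{j\in\mathcal S}1\{Y_j\le k\},\qquad W_k=\sum_{j\in\mathcal S}L(X_j)1\{Y_j>k\},$$
with $V_{-1}=T_{-1}=0$. Write $\mathrm{FDP}_k=V_k/(V_k+T_k)$ and $\phi_k=EV_k/E(V_k+T_k)$. Because $\psi_\rho\le\min(1,\rho L)$,
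$$\Psi(\rho)\le T_k+\rho W_k\qquad\text{for every $\rho>0$ and every level }k.\tag{S3}$$

A parameter $\vartheta<1/2$ has *odds* $\lambda=\vartheta/(1-\vartheta)\in[0,1)$. Its likelihood ratio against the null is
$$r(x)=\frac{P_\vartheta(X=x)}{b(x)}=\Big(\frac2{1+\lambda}\Big)^m\lambda^x\qquad(0^0=1).$$
As $r$ is nonincreasing,
$$r(k)p_k/2\le P_\vartheta(Y\le k)\le2P_\vartheta(X\le k)\le r(0)p_k.\tag{S4}$$

## S2. Bounding the score function

**Lemma S1.** *Let $e_k=E_{1/2}[\psi_{\rho_k};Y\le k]$ and $\alpha_k=1/\{1+\tau(k+1)\}$. Uniformly over levels $k$:*

(a) $\rho_k\le2/\tau$, *and* $\rho_kL(x)\le Cm^{-1/2}$ *for* $k<x<m-k$;

(b) $e_k$ *and* $\mathrm{Var}_{1/2}\,\xi_{\rho_k}$ *are at most* $Cp_k(k+1)^{-1/4}$;

(c) $E_{1/2}\xi_{\rho_k}=-p_k/\tau+e_k+O(p_km^{-1/4})$.

*Furthermore, as $m\to\infty$:*

(d) *for fixed $k$, both $\psi_{\rho_k}(k)$ and $e_k/p_k$ tend to $\alpha_k$; and $\xi_{\rho_k}(0)\to1$ uniformly in $k\ge1$.*

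*Proof.* Put $a=\rho_kg=B(k)/\{\tau(k+1)\}$, so that $\rho_kL=a/b$.

(a) The last level has $p_k\le2$ and $\gamma_k\ge1$, which gives the first bound. For $k<x<m-k$, Lemma S5 gives
$$\frac a{b(x)}\le\frac a{b(k+1)}=\frac{B(k)}{\tau(m-k)b(k)}\le Cm^{-1/2}.$$

(b) We have $b\psi_{\rho_k}\le\min(a,b)\le a^{3/4}b^{1/4}$. Lemma S5 and $b(k)\le B(k)$ then yield
$$e_k\le C\sqrt{k+1}\,a^{3/4}B(k)^{1/4}\le Cp_k(k+1)^{-1/4}.$$
The same lemma and (a) give
$$E_{1/2}[(\rho_kL)^2;Y>k]\le C\sqrt{k+2}\,\frac{a^2}{b(k+1)}\le Cp_km^{-1/2}.\tag{S5}$$
The variance is at most $(1+\rho_k)^2E_{1/2}\psi_{\rho_k}^2$, so these two bounds prove (b).

(c) We have $E_{1/2}[L;Y>k]=(1-\gamma_k)_+$ and $0\le\rho L-\psi_\rho\le(\rho L)^2$. By (S5),
$$E_{1/2}\psi_{\rho_k}=e_k+\rho_k(1-\gamma_k)_++O(p_km^{-1/2}).$$
Dropping the positive part costs $O(p_k/m)$, and $\rho_k\gamma_k=p_k/\tau$. The remaining term in $E_{1/2}\xi_{\rho_k}$ is $\rho_kE_{1/2}\psi_{\rho_k}$. It therefore suffices to show that $E_{1/2}\psi_{\rho_k}/\gamma_k=O(m^{-1/4})$.

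We use the tail bound (S11). If $\gamma_k<1/2$, the ratio is at most $\rho_k/\gamma_k\le Cm^2e^{-m/8}$. If $\gamma_k\ge1/2$, it is at most $2e_k+C\sup_{z\ge0}ze^{-mz^2/2}\le Cm^{-1/4}$.

(d) For fixed $k$ we have $B(k)\sim b(k)$, so $\rho_kL(k)\to1/\{\tau(k+1)\}$. This gives the first two limits. For $k\ge1$ we have $\rho_kL(0)\ge\rho_1L(0)=(m+1)/(2\tau)$, and $\xi_\rho(0)=\{1-1/L(0)\}\psi_\rho(0)$. This gives the last one. ∎

**Lemma S2.** *For a signal $\vartheta$ with odds $\lambda$ and any level $k$,*
$$E_\vartheta[L;Y>k]=\frac1{m+1}\sum_{k<x<m-k}r(x)\le\min\Big\{\frac{\lambda}{1-\lambda}\,\frac{2P_\vartheta(Y\le k)}{(m+1)p_k},\ (1-\gamma_k)_+\,r(0)\Big\}.$$

*Proof.* The identity follows from $Lb=g$. The sum is at most $r(k)\lambda/(1-\lambda)$, and (S4) gives the first bound. The sum also has $(m+1)(1-\gamma_k)_+$ terms, each at most $r(0)$. ∎

The next lemma is the dichotomy. It holds for all $n$, $m$ and $\theta$.

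**Lemma S3.** *Let $k_0$ be a level and let $A,M>0$. Put*
$$D=\frac{8M}A+\frac sn\,e^A(1-\gamma_{k_0})_+,$$
*and let $u\ge2D$. Except on an event of probability at most*
$$\frac1{e^{M\mu_{k_0}/2}-1}+\frac{4DL(k_0)}{u^2n},$$
*every level $k\ge k_0$ satisfies $T_k\ge M\mu_k$ or $W_k\le un$.*

*Proof.* Apply the first bound of Lemma S2 to the signals with $(m+1)(1-\lambda)\ge A$. The other signals have $r(0)\le e^{m(1-\lambda)}\le e^A$, and we apply the second bound to them. Thus
$$EW_k\le\frac{2ET_k}{Ap_k}+se^A(1-\gamma_k)_+.$$

Let $k^*$ be the first level $k\ge k_0$ with $ET_k\le4M\mu_k$, or $\infty$ if there is none. If $k^*$ is finite, then $EW_{k^*}\le Dn$ and $\mathrm{Var}\,W_{k^*}\le L(k_0)Dn$. By Chebyshev's inequality, $W_{k^*}\le un$ except with probability at most $4DL(k_0)/(u^2n)$. Since $W_k$ is nonincreasing, this covers all $k\ge k^*$.

The levels $k_0\le k<k^*$ have $ET_k>4M\mu_k$. Group them according to
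$$2^{i+2}M\mu_{k_0}<ET_k\le2^{i+3}M\mu_{k_0},\qquad i\ge0.$$
At the first level of group $i$, Chernoff's bound gives
$$P(T_k<ET_k/2)\le e^{-ET_k/8}\le\exp(-2^{i-1}M\mu_{k_0}).$$
These probabilities sum to at most $(e^{M\mu_{k_0}/2}-1)^{-1}$. Outside the corresponding events, monotonicity of $T_k$ gives $T_k\ge ET_k/4\ge M\mu_k$ throughout every group. ∎

For the $\mathsf{adj}\ell$-value procedure, let $\kappa(\rho)$ be the last level with $\tilde\rho_k\le\rho$.

**Lemma S4.** *Let $m\ge(1+\delta)\log_2n$ and $1/n\le\rho_n^+\to0$. There is $c_\delta\in(0,1)$, depending only on $\delta$, such that the following hold for large $n$, uniformly in $\rho\in[1/n,\rho_n^+]$, with $\kappa=\kappa(\rho)$.*

(a) $c_\delta\le\gamma_\kappa\le1$, $\ \rho L(\kappa)\le Cm^{-1/2}$, *and* $\ p_\kappa\le2\tau\rho/\sqrt{\log(1/\rho)}$.

(b) $E_{1/2}\xi_\rho\le-\rho\{\gamma_\kappa-o(1)\}$ *and* $\mathrm{Var}_{1/2}\,\xi_\rho\le C\rho/\sqrt{m\log(1/\rho)}$.

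(c) *If $m\gg\log n$, then $\gamma_\kappa\to1$ and $p_\kappa\sim\tau\rho/\sqrt{\pi\log(1/\rho)}$.*

*Proof.* Let $I$ be the rate function of Section S5, and choose $z_1\in(0,1)$ with $I(z_1)>(\log2)/(1+\delta)$. By (S12), the level $\lceil m(1-z_1)/2\rceil$ has $\tilde\rho_k<1/n$, while the last level has $\tilde\rho_k$ bounded away from zero. Hence $\kappa$ exists, is not the last level, and $z:=1-2\kappa/m$ lies in $(0,z_1]$. We take $c_\delta=1-z_1$.

(a) The ratio $b(\kappa+1)/b(\kappa)$ is bounded, so $\tilde\rho_\kappa\asymp\rho$. This gives the bound on $\rho L(\kappa)$. By (S12) it also gives
$$mI(z)=\log(1/\rho)+O(1).\tag{S6}$$
As $I(z)\le z^2\log2$, we get $mz^2\ge\log(1/\rho)$ for large $n$. For $1\le y\le\kappa$,
$$\frac{b(y-1)}{b(y)}\le\frac{1-z}{1+z}\le1-z.$$
Summing a geometric series gives $p_\kappa\le b(\kappa)(1+z)/z$. Since $b(\kappa)\le\tau\rho\sqrt{2/(\pi m)}$, (a) follows.

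(b) The bound on the mean follows from $E_{1/2}\psi_\rho\le p_\kappa+\rho(1-\gamma_\kappa)$ and $p_\kappa=o(\rho)$. With $a=\rho g$,
$$E_{1/2}\psi_\rho^2\le2a\sum_{y\le m/2}\min\{b(y)/a,\ a/b(y)\}.$$
The terms with $y\le\kappa$ are dominated by two geometric series with ratio $1-z$, so they total at most $2/z$. By Lemma S5 and (a), the other terms total at most $C\sqrt m\,a/b(\kappa)\le C$. Hence $E_{1/2}\psi_\rho^2\le C\rho/(mz)$, which gives the variance bound.

(c) Now (S6) gives $z\to0$ and $mz^2\sim2\log(1/\rho)\to\infty$. In particular $\gamma_\kappa\to1$ and $\tilde\rho_\kappa\sim\rho$. For $\kappa-\sqrt m\le y\le\kappa$ we have $b(y-1)/b(y)=1-2z(1+o(1))$ uniformly. Summing over these $y$ matches the upper bound on $p_\kappa$ obtained in (a). Thus $p_\kappa\sim b(\kappa)/z$, which is the claim. ∎

## S3. Proof of results in Section 3

### S3.1 Proof of Lemma 1

If $k_n\ge1$, then $2n2^{-m}<1$. For $n\ge3$ this implies
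$$m>\log_2n,\qquad\log(n/s_n)\le\log H_n\le2m.\tag{S7}$$
Hence $0\le\Lambda_n\le2k_n$ in all cases. Also, (S11) gives $I(1-2k_n/m)\le\log(2n)/m$.

(a) If $m\gg\log n$, then $k_n/m\to1/2$ and $H_n\ge m/\log n\to\infty$. Conversely, (C) forces $H_n\to\infty$, and $H_n=m/\log n$ when $s_n=n$.

(b) Since $I(1)=\log2$, the ratio $k_n/m$ is bounded away from zero. By (S7), $H_n\to\infty$.

(c) Suppose that $(m-\log_2n)/\log\log n\to\infty$. By (a) and passage to subsequences, we may assume $m=O(\log n)$. Then $1\le\mu_{k_n}\le2n2^{-m}(m+1)^{k_n}$ forces $k_n\to\infty$. Since $\log H_n\ge(1-v)\log n$, (C) follows.

Conversely, suppose that $m\le\log_2n+c\log\log n$ along a subsequence, with $c>0$. Whenever $k_n\ge1$, we have $m>\log_2n$ and $\mu_k\ge\binom mk(\log n)^{-c}$. For a fixed $k>c$ this exceeds $1$ when $n$ is large. So $k_n$, and with it $\Lambda_n$, is bounded along the subsequence. ∎

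### S3.2 Proof of Theorem 1

**Upper bound.** We show that, for any sequence of parameters in $l_0[s_n]$,
$$\mathrm{FDR}\le\max\{t,1-e^{-\mu^\circ}\}+o(1).\tag{S8}$$
Together with (3), this proves the first assertion. Passing to subsequences, we may assume that $n_0/n$ converges.

Suppose first that $n_0/n\to0$. Let $k'$ be the first level with $\mu_k\ge\sqrt{n/\max(n_0,1)}$. Then $EV_{k'-1}\le\sqrt{n_0/n}\to0$. Lemma S6(b) gives $\max_{k\ge k'}\mathrm{FDP}_k\le n_0/n+o_P(1)$. Hence the FDR tends to zero.

From now on $n_0/n$ is bounded away from zero. Fix $\epsilon\in(0,1/4)$, and let $k_0$ be the first level with $\mu_k\ge\epsilon$.

*Step 1: the dichotomy.* Since $\Lambda_n\le2k_n$, we have $k_n\to\infty$. If $k_0<k_n$, Lemma S5 gives
$$\epsilon\le\mu_{k_0}/\mu_{k_n-1}\le\exp\{-(k_n-1-k_0)^2/(2k_n)\}.$$
Hence $k_0\sim k_n$. By (S11), $(1-\gamma_{k_0})_+\le2\sqrt{(\log n)/m}$ for large $n$. Therefore $(s/n)(1-\gamma_{k_0})_+\le2H_n^{-1/2}$.

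Apply Lemma S3 with
$$A=\tfrac14\log H_n,\qquad M=\epsilon^{-2},\qquad u=\epsilon\gamma_{k_0}n_0/n.$$
Then $D\le8M/A+2e^{-A}\le(8M+2)/A$. Condition (C) gives $A\gamma_{k_0}\to\infty$, so $D=o(\gamma_{k_0})$. From $B(k)\le(k+1)b(k)$ we get $L(k_0)\le\gamma_{k_0}/p_{k_0}\le n\gamma_{k_0}/\epsilon$. Thus, except with probability at most $2\epsilon+o(1)$,
$$\text{every level $k\ge k_0$ has}\quad T_k\ge\mu_k/\epsilon^2\quad\text{or}\quad W_k\le\epsilon\gamma_{k_0}n_0.\tag{S9}$$

*Step 2: a bound on $\hat k$ that depends only on the signals.* Let $\bar k$ be the last level $k\ge k_0$ such that
$$\Psi(\rho_k)\ge(1-\epsilon)n_0p_k/\tau,$$
with $\bar k=k_0-1$ if there is none. Condition on $(X_j)_{j\in\mathcal S}$, and suppose that $k=\max(\bar k,k^\circ)+1$ is a level.

We have $k\ge k_0\to\infty$. By Lemma S1(b) and (c), $N(\rho_k)+\Psi(\rho_k)$ has conditional mean at most $-(\epsilon-o(1))n_0p_k/\tau$ and conditional variance $o(n_0p_k)$. Both estimates are uniform in the signals. Since $n_0p_k\ge\epsilon n_0/n$, Chebyshev's inequality and (S1) give $Z(\rho_k)<0$ with probability $1-o(1)$.

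As $\rho_k>1/(n-1)$, (S2) shows that $\hat k\le\max(\bar k,k^\circ)$ with probability $1-o(1)$. This conclusion is trivial if $k$ is not a level.

*Step 3: the FDP.* We have $P(V_{k_0-1}\ge1)\le\epsilon$. By Lemma S6(a), $V_k\le\mu_k/\epsilon$ for all $k$ except with probability at most $\epsilon$. We work on the event, of probability at least $1-4\epsilon-o(1)$, where none of these exceptions or those of Steps 1 and 2 occurs. We claim that $\mathrm{FDP}\le\epsilon+F$ there, where
$$F=\begin{cases}1\{V_{k^\circ}\ge1\},&\bar k\le k^\circ,\\[4pt] \dfrac{V_{\bar k}}{V_{\bar k}+(1-2\epsilon)n_0p_{\bar k}/\tau},&\bar k>k^\circ.\end{cases}$$

If $\bar k\le k^\circ$, then $\hat k=k^\circ$ and the claim is clear. Otherwise $\hat k\le\bar k$. The FDP is zero if $\hat k<k_0$, and it is at most $\epsilon$ if $T_{\hat k}\ge\mu_{\hat k}/\epsilon^2$. In the remaining case, (S3) and (S9) give
$$(1-\epsilon)\frac{n_0p_{\bar k}}\tau\le\Psi(\rho_{\bar k})\le T_{\hat k}+\rho_{\bar k}W_{\hat k}\le T_{\hat k}+\epsilon\,\frac{n_0p_{\bar k}}\tau.$$
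Since $V_{\hat k}\le V_{\bar k}$, the claim follows.

The index $\bar k$ is independent of the null coordinates. Conditioning on it and applying Jensen's inequality,
$$EF\le\max\Big\{1-(1-p_{k^\circ})^n,\ \frac\tau{\tau+1-2\epsilon}\Big\}.$$
By (3), the first entry is $1-e^{-\mu^\circ}+o(1)$. Letting $\epsilon\downarrow0$ proves (S8).

**Proof of (i).** At the global null, $\mathrm{FDR}\ge P(V_{k^\circ}\ge1)\ge1-e^{-\mu^\circ}$. It remains to show that $\mu^\circ\to\tau$ when $m\gg\log n$.

For fixed $z\in(0,1)$, (S11) shows that the level $k=\lfloor m(1-z)/2\rfloor$ eventually has $\rho_k<1/n$. Hence $k^\circ/m\to1/2$. Then $b(k^\circ-i)/b(k^\circ+1)\to1$ for each fixed $i\ge0$, so $\mu_{k^\circ+1}\sim\mu^\circ$. By the definition of $k^\circ$, we have $\mu_{k^\circ+1}>\tau\gamma_{k^\circ+1}\to\tau$. With (3), this gives $\mu^\circ\to\tau$.

**Proof of (ii).** The global null again gives the lower bound $1-e^{-\mu^\circ}$. It remains to prove the lower bound $t$.

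First, $m/k_n=o(\log n)$. For $m\le8\log n$ this follows from (C) and $H_n\le8n$. For $m>8\log n$, (S11) bounds $k_n/m$ away from zero.

Let $k$ be the last level with $\mu_k\le(\tau/4)\log n$. The last inequality of Lemma S5 gives $\mu_{k_n}\le(m+1)/k_n=o(\log n)$, so $k\ge k_n$. The same inequality gives
$$\mu_k\ge\frac{\tau\log n}4\cdot\frac{k_n}{m+1}\to\infty.$$

Take $s=\lceil(1+\epsilon)\mu_k/\tau\rceil\le s_n$ signals equal to $0$. By Lemma S1, $Z(\rho_k)/\mu_k\to\epsilon/\tau$ in probability. Hence $\hat k\ge k$ with probability tending to one. On that event,
$$\mathrm{FDP}\ge\frac{V_k}{V_k+s}=\frac\tau{\tau+1+\epsilon}+o_P(1).$$
Let $\epsilon\downarrow0$. ∎

### S3.3 Proof of Theorem 2

Here $\hat k=\kappa(\hat\rho)$. Fix $\epsilon\in(0,1/4]$ and put
$$\Delta=\log(n/s_n),\qquad \gamma=\gamma_{\kappa(1/n)},\qquad\rho_n^+=\frac{2s_n}{c_\delta n},\qquad a_n=\sup_{1/n\le\rho\le\rho_n^+}\frac{p_{\kappa(\rho)}}\rho.$$
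Note that $\log(1/\rho_n^+)\sim\Delta\to\infty$ and $\Delta\le m$.

**Upper bound.** All estimates below are uniform over $l_0[s_n]$. Let $\bar\rho$ be the smallest $\rho\ge1/(n-1)$ with $\Psi(\rho)\le(1-\epsilon)\gamma n\rho$. It depends only on the signals, and $\Psi\le s_n$ implies $\bar\rho\le\rho_n^+$.

Condition on the signals. By Lemma S4(b), $N(\bar\rho)+\Psi(\bar\rho)$ has mean at most $-\epsilon\gamma n\bar\rho/2$ and variance at most $Cn\bar\rho/\sqrt{m\Delta}$. Since $n\bar\rho\ge1$, Chebyshev's inequality, (S1) and (S2) give $P(\hat\rho>\bar\rho)=o(\Delta^{-1/2})$.

Let $k_0$ be the first level $k\ge\kappa(1/n)$ with $\mu_k\ge\Delta^{-3/5}$. Since $\hat k\ge\kappa(1/n)$,
$$P(\hat k<k_0,\ V_{\hat k}\ge1)\le\Delta^{-3/5}.$$

Apply Lemma S3 with $A=\Delta/2$, $M=\Delta^{4/5}$ and $u=\epsilon\gamma$. Here $D\to0$, and $L(k_0)\le Cn/\sqrt m$ by Lemma S4(a). The exceptional probability is therefore $o(\Delta^{-1/2})$. Two cases remain.

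If $T_{\hat k}\ge M\mu_{\hat k}$, then $\mathrm{FDP}\le\min\{1,M^{-1}\max_kV_k/\mu_k\}$. By Lemma S6(a), this bound has mean at most $(1+\log M)/M=o(\Delta^{-1/2})$.

If $W_{\hat k}\le\epsilon\gamma n$, we claim that
$$\max(T_{\hat k},1)\ge(1-2\epsilon)\gamma n\bar\rho.$$
For $\bar\rho=1/(n-1)$ and large $n$, the right side is at most $1$. Otherwise $\Psi(\bar\rho)=(1-\epsilon)\gamma n\bar\rho$ by continuity, and the claim follows from (S3). So in this case, on $\{\hat\rho\le\bar\rho\}$,
$$\mathrm{FDP}\le\frac{V_{\kappa(\bar\rho)}}{(1-2\epsilon)\gamma n\bar\rho}.$$

Conditioning on the signals and collecting the terms,
$$\mathcal F_n^{\mathsf{adj}\ell}(t)\le\frac{a_n}{(1-2\epsilon)\gamma}+o(\Delta^{-1/2}).$$
With $\epsilon=1/4$, Lemma S4(a) gives the first assertion with $K=5/c_\delta$. When $m\gg\log n$, Lemma S4(c) and $\epsilon\downarrow0$ give the upper bound $(1+o(1))\tau/\sqrt{\pi\Delta}$.

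**Lower bound for $m\gg\log n$.** Passing to subsequences, either $s_n$ is bounded or $s_n\to\infty$. In the first case the global null gives
$$\mathrm{FDR}\ge1-\exp(-\mu_{\kappa(1/n)})\sim\tau/\sqrt{\pi\Delta}.$$

In the second case, take $s_n$ signals equal to $0$ and let $\rho=(1-\epsilon)s_n/n$. Then $\rho L(0)\to\infty$, so for large $n$ we have $Z(\rho)\ge s_n\psi_\rho(0)-n\rho>0$ with probability one. Thus $\mathrm{FDP}\ge V/(V+s_n)$, where $V=V_{\kappa(\rho)}\sim\mathrm{Bin}(n_0,p)$ and $p=p_{\kappa(\rho)}$. With $V'\sim\mathrm{Bin}(n_0-1,p)$, Jensen's inequality and Lemma S4(c) give
$$E\frac V{V+s_n}=n_0p\,E\frac1{V'+1+s_n}\ge\frac{n_0p}{n_0p+1+s_n}\sim\frac{(1-\epsilon)\tau}{\sqrt{\pi\Delta}}.$$
Let $\epsilon\downarrow0$. ∎

## S4. Proof of results in Section 4

### S4.1 Proof of Theorem 3

Pass to a subsequence on which $\Lambda_n$ is bounded and $k_n$ is either constant or tends to infinity. We first choose constants $Q,c_1>0$, levels $k<m/2$ with $\mu_k\to\infty$, and odds $\lambda\in(0,1)$ such that, for large $n$,
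$$\sum_{i=1}^{m-2k-1}\lambda^i\ge\frac{8(k+1)}Q,\qquad r(k)\ge\frac{4Qn}{s_n\gamma_k},\qquad \frac k{\lambda(m-k)}\le1-c_1.\tag{S10}$$
None of these choices will depend on $t$.

**Case 1: $k_n$ is constant.** Take $k=k_n+1$, so that $\mu_k\to\infty$. Fix $\lambda\in(0,1)$ with $2/(1+\lambda)>2^{1/(1+\delta)}$. Then $r(k)s_n/n$ grows exponentially in $m$. Hence (S10) holds with $Q=8(k+1)/\lambda$ and $c_1=1/2$.

**Case 2: $k_n\to\infty$.** Lemma 1(a) forces $m=O(\log n)$. By (S12), $\mu_{\lfloor m(1-z)/2\rfloor}\to\infty$ for a sufficiently small fixed $z>0$. Thus $k_n\le(1/2-2c_1)m$ for some $c_1>0$.

Take $k=k_n+\lceil k_n^{2/3}\rceil$. Then $k\le(1/2-c_1)m$ for large $n$, and $\mu_k\to\infty$ by Lemma S5. Since $\Lambda_n$ is bounded, (S7) gives $\log(n/s_n)\le c_2m/k$ for a constant $c_2$.

Let $\lambda=e^{-h}$ with $h=A/k\to0$, and let $Q=24A$, where $A\ge1/c_1$ is a constant. The first inequality in (S10) holds because the first $\lfloor k/A\rfloor$ terms are each at least $1/e$. The third holds because $\lambda\to1$ and $k/(m-k)\le1-2c_1$. For the second,
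$$\log r(k)=h(m/2-k)-m\log\cosh(h/2)\ge hm(c_1-h/8)\ge\frac{c_1Am}{2k}.$$
If $A$ is large enough, this exceeds $\log(96A)+c_2m/k+\log(m/k)$ for all values $m/k\ge2$. Since $1/\gamma_k\le m/k$, (S10) follows.

**The unfavorable parameter.** Take $s=\lceil Qn/r(k)\rceil$ signals with odds $\lambda$. By (S4), $r(k)\le2/p_k=o(n)$. Therefore $Qn\le sr(k)\le2Qn$ for large $n$, and (S10) gives $s\le s_n\gamma_k/2$. In particular the parameter lies in $l_0[s_n]$, $n_0\ge n/2$, and $\rho_ks\le\mu_k/(2\tau)$.

The identity in Lemma S2 and (S10) give $\rho_kEW_k\ge4\mu_k/\tau\to\infty$. By Lemma S1(a), the summands of $\rho_kW_k$ are uniformly $o(1)$. Hence, by Chebyshev's inequality,
$$\Psi(\rho_k)\ge(1-o(1))\rho_kW_k\ge(4-o_P(1))\mu_k/\tau.$$
Lemma S1(b) and (c) give $N(\rho_k)\ge-(1+o_P(1))\mu_k/\tau$. By (S1) and (S2), $\hat k\ge k$ with probability tending to one.

The third inequality in (S10) shows that $P_\vartheta(X=x-1)\le(1-c_1)P_\vartheta(X=x)$ for $1\le x\le k$. With (S4), this gives
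$$ET_k\le2sr(k)b(k)/c_1\le2Q\mu_k/c_1.$$
Thus $\phi_k\ge c:=c_1/(c_1+4Q)$. Lemma S6(b) now yields $\mathrm{FDP}\ge c-o_P(1)$. ∎

### S4.2 Proof of Theorem 4

Here $\mu_0\to\infty$, so Lemma S6(b) applies to all levels at once. Also $\rho_0>1/(n-1)$ for large $n$.

For $\nu\ge0$ and $\lambda\in(0,1)$, define
$$G_0(\nu,\lambda)=-\frac1\tau+\alpha_0+\Big(\alpha_0+\frac\lambda{\tau(1-\lambda)}\Big)\nu,\qquad G_1(\nu)=-\frac1\tau+\alpha_1+\nu.$$
Since $\alpha_0=1-t$ and $\alpha_1=(1-t)/(1+t)$, direct calculation shows that

- $G_0(\nu,\lambda)$ has the sign of $t+(1-t)\lambda-1/(1+\nu)$;
- $G_1(\nu)$ has the sign of $t+(1-t)t^2/(1+t^2)-1/(1+\nu)$.

**Upper bound for the $q$-value procedure.** We may assume $\sigma<1$, so that $n_0\sim n$. Fix $\lambda_1\in(2\sigma-1,1)$ and $f$ with
$$t+(1-t)\max\{\lambda_1,\ t^2/(1+t^2)\}<f<1.$$
Take any sequence of parameters in $l_0[s_n]$, and let $k$ be the first level with $\phi_k>f$. It exists because $\phi_k=n_0/n$ at the last level. By (S2) and Lemma S6(b), we obtain $\mathrm{FDP}\le f+o_P(1)$ once we show that $P(Z(\rho_k)\ge0)\to0$.

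Pass to a subsequence on which $k$ is constant or tends to infinity, and $ET_k/\mu_k\to\nu$. Since $\phi_k>f$, we have $1/(1+\nu)\ge f$. So $G_0(\nu,\lambda_1)$ and $G_1(\nu)$ are both negative.

By (S3), (S4) and Lemma S2, the signals with $\lambda>\lambda_1$ contribute to $E\Psi(\rho_k)$ at most
$$s_n\Big(\frac2{1+\lambda_1}\Big)^m(p_k+\rho_k)=o(\mu_k),$$
because $2\sigma<1+\lambda_1$ and $\rho_k\le Cmp_k$. For each remaining signal, Lemma S2 gives
$$E_\vartheta[\psi_{\rho_k};Y>k]\le\frac{\lambda}{1-\lambda}\,\frac{P_\vartheta(Y\le k)}{\tau(k+1)}.$$
We use this to bound $R_\vartheta=E_\vartheta\psi_{\rho_k}/P_\vartheta(Y\le k)$, uniformly in $\lambda\le\lambda_1$.

- If $k\to\infty$, then $R_\vartheta\le1+o(1)$.
- If $k=0$, then $\psi_{\rho_0}(0)=\alpha_0$, so $R_\vartheta\le\alpha_0+\lambda_1/\{\tau(1-\lambda_1)\}$.
- If $k\ge1$ is constant and $\lambda\le m^{-1/2}$, then $R_\vartheta\le1+o(1)$.
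- If $k\ge1$ is constant and $\lambda>m^{-1/2}$, then $P_\vartheta(X=x-1)/P_\vartheta(X=x)=O(m^{-1/2})$ for $1\le x\le k$. Hence $P_\vartheta(Y<k)=o(P_\vartheta(Y\le k))$, and Lemma S1(d) gives $R_\vartheta\le\alpha_k+\lambda_1/\{\tau(1-\lambda_1)\}+o(1)$.

By Lemma S1, $EN(\rho_k)/\mu_k\to-1/\tau+\alpha_k$, where $\alpha_k$ is read as $0$ if $k\to\infty$. Since $\alpha_k$ decreases in $k$, in every case
$$\limsup_n EZ(\rho_k)/\mu_k\le\max\{G_0(\nu,\lambda_1),\,G_1(\nu)\}<0.$$
Moreover,
$$\mathrm{Var}\,Z(\rho_k)\le\mathrm{Var}\,N(\rho_k)+(1+\rho_k)^2E\Psi(\rho_k)=O(\mu_k).$$
Chebyshev's inequality gives $P(Z(\rho_k)\ge0)\to0$. Letting $f$, and then $\lambda_1$, decrease to their lower limits proves the upper bound.

**Lower bounds for the $q$-value procedure.** Fix $\lambda\in(0,2\sigma-1)$ and $\nu$ with $G_0(\nu,\lambda)>0$. Take $s=\lceil2\nu n/r(0)\rceil$ signals with odds $\lambda$. As $r(0)\le2^m=o(n)$, we have $s\sim2\nu n\{(1+\lambda)/2\}^m$. Thus $s=o(s_n)$, $\rho_0s=o(\mu_0)$, and
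$$ET_0\sim\nu\mu_0,\qquad \rho_0EW_0\sim\frac{\lambda\nu\mu_0}{\tau(1-\lambda)}.$$
Lemma S1, (S1) and the variance bound above give $Z(\rho_0)/\mu_0\to G_0(\nu,\lambda)$ in probability. Hence $\hat k\ge0$ with probability tending to one, and Lemma S6(b) gives $\mathrm{FDR}\ge1/(1+\nu)-o(1)$. Optimizing over $\nu$ and $\lambda$ gives the lower bound $t+(1-t)(2\sigma-1)$.

Next fix $\nu$ with $G_1(\nu)>0$, and take $s=\lceil\nu\mu_1\rceil=o(s_n)$ signals equal to $0$. Lemma S1 gives $Z(\rho_1)/\mu_1\to G_1(\nu)$ in probability. So $\hat k\ge1$ with probability tending to one, and again $\mathrm{FDR}\ge1/(1+\nu)-o(1)$. This gives the lower bound $t+(1-t)t^2/(1+t^2)$.

**The $\mathsf{adj}\ell$-value procedure.** Let $\rho=\tilde\rho_0$ and
$$y=\rho L(0)=\frac{\sqrt{\pi m/2}}{\tau(m+1)}\to0.$$
Take $s=\lceil\epsilon\mu_0\rceil=o(s_n)$ signals equal to $0$. They contribute $(1+o(1))\epsilon\mu_0y$ to $Z(\rho)$.

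For a null coordinate, write $\xi_\rho=\zeta/(1+\zeta)$, where $\zeta=\rho(L-1)/(1+\rho)\ge-1/2$. Then $\xi_\rho\ge\zeta-2\zeta^2$ and $\xi_\rho^2\le4\zeta^2$. We have $E_{1/2}\zeta=0$, and Lemma S5 gives
$$E_{1/2}\zeta^2\le\rho^2E_{1/2}L^2\le Cp_0y^2.$$
Therefore $N(\rho)\ge-O_P(\mu_0y^2+y\sqrt{\mu_0})=-o_P(\mu_0y)$.

It follows that $\hat k\ge0$ with probability tending to one. Lemma S6(b) gives $\mathrm{FDR}\ge1/(1+\epsilon)-o(1)$. Let $\epsilon\downarrow0$. ∎

## S5. Bounds for the binomial distribution

For $z\in[0,1]$, let
$$I(z)=\tfrac12\{(1+z)\log(1+z)+(1-z)\log(1-z)\}=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}.$$
Then $z^2/2\le I(z)\le z^2\log2$, $I(1)=\log2$, and $I(z)\sim z^2/2$ as $z\to0$. For a level $k$ and $z=1-2k/m$, Chernoff's bound gives
$$p_k\le2e^{-mI(z)}\le2e^{-m(1-\gamma_k)_+^2/2}.\tag{S11}$$
For fixed $z_1<1$, Stirling's formula gives, uniformly in $z\le z_1$,
$$b(k)\sqrt{\pi m/2}=e^{-mI(z)+O(1)}.\tag{S12}$$

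**Lemma S5.** *For levels $y\le k$, both $b(y)/b(k)$ and $B(y)/B(k)$ are at most $\exp\{-(k-y)^2/(2(k+1))\}$. Consequently, for $\beta\in\{1/4,1\}$ and an absolute constant $C$,*
$$\sum_{y\le k}b(y)^\beta\le C\sqrt{k+1}\,b(k)^\beta,\qquad\sum_{k\le y\le m/2}\frac1{b(y)}\le\frac{C\sqrt{k+1}}{b(k)}.$$
*Consecutive levels satisfy $\mu_{k+1}/\mu_k\le(m+1)/(k+1)$.*

*Proof.* With $i=k-y$,
$$\frac{b(k-i)}{b(k)}=\prod_{l=1}^i\frac{k+1-l}{m-k+l}\le\prod_{l=1}^i\Big(1-\frac l{k+1}\Big)\le e^{-i^2/(2(k+1))}.$$
Applying this to each term of $B(k-i)=\sum_{x=i}^kb(x-i)$ gives the bound for $B$. Summing over $i$ gives the first sum. For the second sum, use
$$\frac{b(k)}{b(k+i)}\le e^{-i^2/(2(k+i+1))}\le e^{-i^2/(4(k+1))}+e^{-i/4}.$$
Finally, $\mu_{k+1}/\mu_k\le1+b(k+1)/b(k)=(m+1)/(k+1)$. ∎

## S6. An auxiliary lemma

The martingale in part (a) is familiar from Storey, Taylor and Siegmund (2004). Part (b) is a ratio limit theorem of the type studied by Wellner (1978).

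**Lemma S6.**

(a) *For $x>0$, $P(\max_kV_k/\mu_k\ge x)\le1/x$.*

(b) *The sequence $\phi_k$ is nondecreasing and at most $n_0/n$. If $k'$ is a deterministic level with $\mu_{k'}\to\infty$, then $\max_{k\ge k'}|\mathrm{FDP}_k-\phi_k|\to0$ in probability, uniformly in $\theta$.*

*Proof.* (a) As $k$ decreases, $V_k/P_{1/2}(Y\le k)$ is a nonnegative martingale with mean $n_0\le n$. Apply Doob's maximal inequality.

(b) The likelihood ratio of $Y$ at $k$ is $\{r(k)+r(m-k)\}/2$. It is nonincreasing over the levels, because $r$ is convex. Hence $P_\vartheta(Y\le k)/P_{1/2}(Y\le k)$ is nonincreasing, and it equals $1$ at the last level. This proves the statements about $\phi_k$. It also shows that $E(V_k+T_k)\ge\mu_k/2$.

Let $U$ be either $V$ or $T$, put $x=\mu_{k'}$, and fix $\epsilon\in(0,1)$. Group the levels according to
$$(1+\epsilon)^ix\le x+EU_k<(1+\epsilon)^{i+1}x,\qquad i\ge0.$$
In group $i$, Chebyshev's inequality gives
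$$P\{|U_k-EU_k|>\epsilon(x+EU_k)\}\le\frac1{\epsilon^2(1+\epsilon)^ix}.$$
Apply this at the first and last level of each group, and use the monotonicity of $U_k$. Except with probability at most $4/(\epsilon^3x)$, we obtain $|U_k-EU_k|\le3\epsilon(x+EU_k)$ for all $k$. For $k\ge k'$ the right side is at most $9\epsilon E(V_k+T_k)$. Since $\epsilon$ is arbitrary, the claim follows. ∎
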